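# The Exact Decay Law of Inactive Weights under Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rectifier networks trained with Adam and $L_2$ regularization often contain channels whose weights are numerically zero. Yaguchi et al. explained this by a doubly exponential upper bound on the weight of an inactive unit, stated up to its first sign change. In this paper, we determine the decay when $\beta_2$ is close to one, including bias correction and the stabilizer $\epsilon$. First, we prove upper and lower bounds that agree up to a polynomial factor and remain valid while the weight oscillates. Next, we derive the $\log\log(1/\delta)$ pruning time with its exact leading coefficient, and the depth at which this law ends. For $\epsilon=0$ and most initial weights, the first descent shrinks the weight by the factor
$$\exp\Big(-\frac{4+o(1)}{1-\beta_2}\sum_{k\ \mathrm{odd}}\frac{1-\beta_1^k}{k^2}\Big),$$
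after which the weight grows again. Finally, we show that the fastest possible convergence for $\epsilon=0$ is $\beta_2^{t^2/4}e^{O(t)}$, and that exceptional initial weights attain it.

## I. Introduction

Deep networks are often too large for the devices on which they must run, and removing whole channels is a direct way to shrink them. Yaguchi et al. [1] and Mehta et al. [3] observed that Adam [2] with an $L_2$ penalty prepares a network for this reduction by driving many channels almost to zero.

The main theorem of [1] concerns a unit that is never activated. It asserts that a weight of this unit is $O(\exp(-2^t))$ as long as it remains positive, so that a threshold $\delta$ is reached in about $\log\log(1/\delta)$ steps. The theorem has no matching lower bound and does not cover the oscillation that follows. Its derivation also assumes $\delta\ge\alpha/\sqrt{1-\beta_2}$, where $\alpha$ is the learning rate. This is about $0.03$ at the default parameters, whereas pruning in [1] uses $10^{-15}$.

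In this paper, we first give a corrected, explicit form of that bound (Proposition III.1). Next, we replace it by a two-sided law with no positivity assumption (Theorem III.2). The law yields the pruning time and the exact depth of the descent (Theorem III.3). For $\beta_1=0.9$ and $\epsilon=0$, the phase before the first sign change accounts asymptotically for less than 8% of this depth on a logarithmic scale. Finally, we find the optimal rate over an infinite horizon (Theorem III.4).

Section II fixes the setting and Section III states the results. We review related work in Section IV, evaluate the constants in Section V, and conclude in Section VI. All proofs are in the appendices.

## II. Setting

### A. Problem Setting

As in [1], we consider a ReLU unit that no sample activates. The loss contributes nothing to the gradient of its incoming weights, and Adam treats these weights separately. We follow one of them, $w_t$, with $w_0\ne0$. Its gradient at step $t$ is $\lambda w_{t-1}$, where $\lambda>0$ is the regularization parameter.

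Let $\beta_1,\beta_2\in(0,1)$, and let $\hat m_t,\hat v_t$ be Adam's bias-corrected moments, started from zero. We allow both placements of $\epsilon\ge0$, that of [1] and that of [2]:
$$w_t=w_{t-1}-\frac{\alpha\hat m_t}{\sqrt{\hat v_t+\epsilon}}\qquad\text{or}\qquad w_t=w_{t-1}-\frac{\alpha\hat m_t}{\sqrt{\hat v_t}+\epsilon}.$$
Put $(p,H)=(2,\alpha\lambda/\sqrt\epsilon)$ in the first case and $(p,H)=(1,\alpha\lambda/\epsilon)$ in the second, with $H=\infty$ if $\epsilon=0$.

### B. Model Reduction

A weight becomes removable when it falls below a threshold $\delta$. An oscillating weight can pass near zero by accident, so we measure two consecutive iterates:
$$W_t=\max\{|w_t|,|w_{t-1}|\},\qquad T_\delta=\min\{t\ge1:W_t\le\delta\}.$$
The first sign change occurs at $T_{\rm osc}=\min\{t:w_t/w_0\le0\}$. The minimum of an empty set is $\infty$.

## III. Theoretical Analysis

### A. Preliminaries

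We write
$$\beta=\beta_1,\quad b=\sqrt\beta,\quad \kappa=\tfrac12\log(1/\beta_2),\quad a=\alpha/|w_0|,\quad \omega=\max\{a,4\kappa\}.$$
For $x_t=w_t/w_0$, the algorithm becomes
$$m_t=\beta m_{t-1}+(1-\beta)x_{t-1},\qquad x_t=x_{t-1}-h_tm_t,\qquad h_t=\frac{\eta_t}{1-\beta^t},\tag{1}$$
with $m_0=0$ and $x_0=1$. The effective step size is $\eta_t=\Gamma(r_t)$, where
$$\Gamma(r)=(r^{-p}+H^{-p})^{-1/p},\quad r_t=a\sqrt{Z_t/V_t},\quad Z_t=\sum_{s=0}^{t-1}e^{2\kappa s},\quad V_t=\sum_{s=0}^{t-1}e^{2\kappa s}x_s^2.$$
The function $\Gamma$ is increasing and 1-Lipschitz, $\Gamma(r)/r$ is nonincreasing, and $\frac12\min\{r,H\}\le\Gamma(r)\le\min\{r,H\}$.

With a constant step $h$, recursion (1) is momentum SGD. Let $\rho(h)$ be the largest modulus of a root of its characteristic polynomial
$$z^2-\big(1+\beta-(1-\beta)h\big)z+\beta,\tag{2}$$
and let $\ell(h)=-\log\rho(h)$. Three step sizes matter:
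$$h_-=\frac{1-b}{1+b},\qquad h_+=\frac{1+b}{1-b},\qquad h_*=\frac{2(1+\beta)}{1-\beta}=h_-+h_+.$$
The function $\ell$ increases from $0$ to $\log(1/b)$ on $[0,h_-]$ and is constant on $[h_-,h_+]$. It then decreases, changing sign at $h_*$.

Large weights have an initial transient. We define its length $t_0$ as the least $t\ge0$ with $r_{t+1}\ge\omega$ or $x_t\le0$. Thus $t_0=0$ when $a\ge4\kappa$.

Unless stated otherwise, $c$, $C$, and implied constants are positive and depend only on $\beta_1$, and on $H$ when $H$ is fixed. The notation $f\asymp g$ means $cg\le f\le Cg$.

### B. Convergence Analysis

We begin with the phase considered in [1].

**Proposition III.1.**

(a) *If $\omega\le\min\{1,H\}$, then $t_0\le20/a$, and for $n\ge0$ with $t_0+n<T_{\rm osc}$,*
$$|w_{t_0+n}|\le\frac\alpha\omega\exp\Big(-\sum_{j=1}^n\Gamma\big(\omega\beta_2^{-j/2}/\sqrt6\big)\Big).$$
*For $\epsilon=0$, this is at most $(\alpha/\omega)\exp(1-\beta_2^{-n/2})$.*

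(b) *If $H\le h_-$, then $T_{\rm osc}=\infty$ and $|w_t|\ge\rho(H)^t|w_0|$ for all $t$.*

By (b), positivity alone does not imply doubly exponential decay, so the statement in [1] cannot be taken literally. Our main theorem describes the decay both before and after $T_{\rm osc}$.

**Theorem III.2 (decay law).** *For every $\beta_1\in(0,1)$ there is $\kappa_0>0$ with the following property. Suppose that $\kappa\le\kappa_0$, $a\le\kappa^{1/3}$, and $H\ge\omega$. Then there is a number*
$$q\asymp\omega^{3/2}\kappa^{-1/2}e^{-\kappa t_0}\tag{3}$$
*such that, with*
$$\bar r_t=q\sqrt{\beta_2^{-t}-1},\qquad\bar\eta_t=\Gamma(\bar r_t),\qquad\Phi_t=\sum_{s=1}^t\ell(\bar\eta_s),$$
$$T_{\rm end}=\min\{t:\ \bar\eta_t>h_+\ \text{and}\ \Phi_t<2\kappa(t-t_0)+20\log(1/\kappa)\},$$
*the following hold for $t=t_0+n$, $n\ge1$:*
$$W_t\le Cn^4\,\frac\alpha\omega\,e^{-\Phi_t}\qquad\text{if }t<T_{\rm end},\tag{4}$$
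$$W_t\ge cn^{-4}\,\frac\alpha\omega\,e^{-\Phi_t}\qquad\text{if }\bar\eta_t\le h_+.\tag{5}$$
*Moreover, $T_{\rm end}=\infty$ if $H\le h_+$, or if $H<\infty$ and $\ell(H)\ge2\kappa$.*

The constants do not depend on $\alpha,\lambda,\epsilon,\beta_2$, or $w_0$. For $H\le h_+$, both bounds hold at all times after $t_0$. For fixed $H<h_*$ and small $\kappa$, the upper bound does.

We next take $H>h_*$, which includes $\epsilon=0$. Define
$$F(r)=\int_0^r\ell(\Gamma(u))\,\frac{du}u,\qquad A=F(r_-),\qquad D=F(r_*),$$
where $\Gamma(r_-)=h_-$ and $\Gamma(r_*)=h_*$. The function $F$ rises to its maximum $D$ at $r_*$ and then falls to $-\infty$. On $[0,r_*]$ it satisfies $F(r)\asymp r$.

**Theorem III.3 (pruning time and depth).** *Fix $\beta_1$ and $H\in(h_*,\infty]$. Let $\kappa$ be sufficiently small and $\kappa^2\le a\le\kappa^{1/2}$. Put*
$$G_t=\kappa\log\frac{|w_0|}{W_t},\qquad R_t=q\beta_2^{-t/2},\qquad\Delta=\omega^{3/2}\kappa^{-1/2}+\kappa\log\frac1\kappa=O(\kappa^{1/4}).$$

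(a) *For every such $w_0$, we have $G_t\ge F(R_t)-O(\Delta)$ for $1\le t<T_{\rm end}$, and $G_{T_{\rm osc}}=A+O(\kappa^{1/4})$.*

(b) *For every such $w_0$, if $C\Delta\le\kappa\log(|w_0|/\delta)\le D-C\Delta$, then*
$$T_\delta=t_0+\frac{2}{\log(1/\beta_2)}\Big(\log\log\frac{|w_0|}\delta-\frac32\log\frac\omega\kappa+O(1)\Big).$$

(c) *Outside a set of $|w_0|$ of measure at most $\kappa$ with respect to $d|w_0|/|w_0|$,*
$$G_t=F(R_t)+O(\Delta)\qquad(1\le t<T_{\rm end}).$$
*In particular, $\max_{t<T_{\rm end}}G_t=D+O(\Delta)$ and $G_{T_{\rm end}-1}=O(\Delta)$.*

(d) *For $\epsilon=0$, $D=2\sum_{k\ \mathrm{odd}}(1-\beta_1^k)/k^2$.*

Since $F(r)\asymp r$ up to $r_*$, the decay is doubly exponential with base $\beta_2^{-1/2}$, and it continues well past the first sign change.

For example, let $a\asymp\kappa$. Then
$$T_\delta=\kappa^{-1}\big(\log\log(|w_0|/\delta)+O(1)\big)$$
holds for $\log(|w_0|/\delta)$ between $C\log(1/\kappa)$ and $D/\kappa-C\log(1/\kappa)$. Beyond $D/\kappa+C\log(1/\kappa)$, most weights rebound without having reached $\delta$.

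The exceptional set in (c) cannot be removed. It contains weights that converge, and for $\epsilon=0$ they converge at the optimal rate.

**Theorem III.4 (fastest convergence).** *In this theorem, constants in $O(t)$ may depend on all parameters.*

(a) *Let $\beta_1,\beta_2\in(0,1)$ be arbitrary and suppose that $w_t\to0$. Then $W_t\ge e^{-O(t)}$ if $\epsilon>0$, and $W_t\ge\beta_2^{t^2/4}e^{-O(t)}$ if $\epsilon=0$.*

(b) *Fix $\beta_1$ and $H>h_*$, and let $\kappa$ be sufficiently small. Every interval $[B,200B]$ with $B\ge\alpha\kappa^{-1}\log(1/\kappa)$ contains a $w_0$ for which $w_t\to0$. If $\epsilon=0$, it can be chosen so that $W_t=\beta_2^{t^2/4}e^{O(t)}$.*

## IV. Related Work

The model and the doubly exponential mechanism are due to Yaguchi et al. [1]. Sparsity caused by Adam was studied experimentally in [3], [4]. Bock and Weiß [5] and Dereich et al. [6] proved local exponential convergence under a stability condition on the step size. Those results concern a neighborhood of the minimizer, whereas we follow the descent from initialization.

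The threshold $h_*$ is the adaptive edge of stability of Cohen et al. [7]. Bai et al. [8], [9] showed how the second moment decouples from the gradient and decays like $\beta_2^t$, which causes spikes on quadratics and linear convergence on degenerate polynomials. The ratio of momentum to gradient used in Appendix A also appears in [9]. Dynamics beyond the threshold are studied further in [11], [12].

The closest rigorous analysis of the quadratic case is by Fong and Yang [10]. For Adam without bias correction, they prove that the effective step eventually exceeds any level below an explicit cutoff. They also show that it falls back from above the threshold when position and momentum are aligned, and that suitable misaligned initial states contract forever. Theorem III.4(b) uses this last mechanism. It adds that such trajectories are reached from zero moments by choosing $w_0$ alone, at a rate matching the lower bound (a). To our knowledge, neither the law of Theorem III.2 nor the constants of Theorem III.3 appear in earlier work.

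Our tools have classical sources. Accumulating $\ell$ along a slowly changing parameter is the standard description of a delayed bifurcation [13]. Lemma 2 is a variant of the bounds for monotone Jacobi matrices of Kreimer, Last, and Simon [14] and Lukic [15], proved here with a Sonin–Pólya energy [16]. The exceptional set is controlled by eigenvalue monotonicity, as in Wegner's estimate [17].

## V. Numerical Values

We report no experiments. For $\beta_1=0.9$ and $\epsilon=0$, the formulas above give:

| $h_-$ | $h_+$ | $h_*$ | $A$ | $D$ |
|---|---|---|---|---|
| 0.0263 | 37.97 | 38 | 0.0323 | 0.4155 |

The full descent is therefore almost 13 times deeper, on a logarithmic scale, than its positive phase.

The placement of $\epsilon$ matters. The values $\alpha=10^{-3}$, $\lambda=5\times10^{-4}$, and $\epsilon=10^{-8}$ of [1] give $H=0.005$ with $\epsilon$ inside the square root, so Proposition III.1(b) applies. With $\epsilon$ outside, they give $H=50>h_*$.

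## VI. Conclusions

We have replaced a one-sided bound on the positive phase by a two-sided decay law that continues through oscillation. It determines the pruning time and the depth of the first descent. We have also found the fastest rate at which Adam can converge in this model.

As in [1], the unit is exactly inactive and the learning rate is constant. We have not computed $\kappa_0$, so only Proposition III.1 and Theorem III.4(a) are certified at a specific value such as $\beta_2=0.999$. Descents after the first rebound are not covered.

## Appendices

### A. Decay before Oscillation (Proposition III.1)

Let $X_t=W_t/|w_0|$ and $\nu_t=V_t/Z_t=a^2/r_t^2$. The latter is a weighted mean of $x_0^2,\dots,x_{t-1}^2$. Since $V_t$ is nondecreasing and $Z_{t+1}=e^{2\kappa}Z_t+1$,
$$r_{t+1}^2/r_t^2\le e^{2\kappa}+1/t,\qquad Z_{t+j}\ge e^{2\kappa j}Z_t.\tag{6}$$

For $0\le h\le h_-$, put $U(h)=(1-\beta)\rho/(\rho-\beta)$, where $\rho=\rho(h)$. By (2),
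$$\rho=1-hU,\qquad U=1+\beta(U/\rho-1).$$
The function $U$ increases from $1$ to $1+b$. Hence $h\le\ell(h)\le2h/b$ on $[0,h_-]$.

**Lemma 1.** *For $1\le t\le T_{\rm osc}$, the sequence $r_t$ is strictly increasing and $x_t/x_{t-1}\le1-\eta_t$. If also $\eta_t\le h_-$, then $x_t/x_{t-1}\ge\rho(\eta_t)$, and in particular $t<T_{\rm osc}$.*

*Proof.* In this range $m_t>0$, so $x_t$ decreases strictly, and so does $\nu_t$. Put $u_t=m_t/((1-\beta^t)x_{t-1})$ and $\gamma_t=\beta(1-\beta^t)/(1-\beta^{t+1})$. Then $u_1=1$, $0\le\beta-\gamma_t\le\beta^t$, and
$$\frac{x_t}{x_{t-1}}=1-\eta_tu_t,\qquad u_{t+1}=1+\gamma_t\Big(\frac{u_t}{1-\eta_tu_t}-1\Big),\tag{7}$$
the second identity holding for $t<T_{\rm osc}$. Thus $u_t\ge1$. If $\eta_t\le h_-$, induction on $s$, using $\eta_s\le\eta_t$ and $\gamma_s\le\beta$, gives $u_s\le U(\eta_t)$ for all $s\le t$. ∎

Part (b) follows because $\eta_t\le H$. We turn to (a).

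*The transient.* Let $1\le s\le t_0$, so that $r_s<\omega=4\kappa$. Put $k=\lceil4/r_s\rceil\le5/r_s$ and suppose that $s+2k\le t_0$. Since $\eta_j\ge r_s/2$ for $s\le j\le t_0$, we have $x_j^2\le e^{-4}\nu_s$ for $s+k\le j<s+2k$. By (6),
$$\nu_{s+2k}\le e^{-2\kappa k}\nu_{s+k}+e^{-4}\nu_s\le(e^{-2}+e^{-4})\nu_s<\nu_s/4.$$
So $r_{s+2k}>2r_s$. It follows that, for every $i\ge0$,
$$\#\{1\le s\le t_0:\ 2^ia\le r_s<2^{i+1}a\}\le10/(2^ia).\tag{8}$$
Summing over $i$ gives $t_0\le20/a$.

*After the transient.* Assume $t_0<T_{\rm osc}$. Then $x_{t_0}^2\le\nu_{t_0+1}\le a^2/\omega^2$, and $\eta_t\ge\omega/2\ge2\kappa$ for $t_0<t\le T_{\rm osc}$. With $S_0=a^2\omega^{-3}e^{2\kappa t_0}$, Lemma 1 gives
$$e^{2\kappa(t_0+j)}x_{t_0+j}^2\le\omega S_0e^{-\omega j/2}\qquad(t_0\le t_0+j<T_{\rm osc}).\tag{9}$$
Either $t_0=0$ or $2\kappa=\omega/2$, and in both cases $Z_{t_0+1}\le3e^{2\kappa t_0}/\omega$. Hence $V_{t_0+1}\le3S_0$, and (9) gives $V_t\le5S_0$ for $t\le T_{\rm osc}$.

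For $t=t_0+j\le T_{\rm osc}$ with $j\ge1$, we have $Z_t\ge e^{2\kappa t_0}Z_j$, and so $r_t^2\ge\omega^3Z_j/5$. Also $r_t\ge\omega$ and $e^{2\kappa}-1\le\omega$. Therefore
$$6r_t^2\ge\omega^2(1+\omega Z_j)\ge\omega^2e^{2\kappa j}.$$
Lemma 1 now gives (a). For $\epsilon=0$, use $\omega/\sqrt6\ge\kappa$ and $\kappa\sum_{j=1}^ne^{\kappa j}\ge e^{\kappa n}-1$. ∎

### B. Linear Recurrences with Increasing Step Size

Write $m_t=(1-\beta)b^{t-1}y_t$ and $\chi(h)=(1+\beta-(1-\beta)h)/b$, so that $\chi(h_\mp)=\pm2$. Eliminating $x$ from (1) gives
$$y_{t+1}=\chi_ty_t-y_{t-1},\qquad \chi_t=\chi(h_t),\qquad y_0=0,\quad y_1=1.\tag{10}$$
Thus $y_{t+1}=\det J_t$, where $J_t$ is the tridiagonal matrix with diagonal $\chi_1,\dots,\chi_t$ and off-diagonal entries $-1$.

Put $Y_t=\max\{|y_{t+1}|,|y_t|\}$. The identities $x_t=b^t(y_{t+1}-by_t)$ and $m_t=(x_{t-1}-x_t)/h_t$ imply
$$\tfrac12|x_t|\le b^tY_t\le\frac{1+2/h_t}{1-\beta}X_t.\tag{11}$$

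**Lemma 2.** *Let $\xi_1\ge\dots\ge\xi_N$, and let $\zeta_s\ge1$ be the largest modulus of a root of $z^2-\xi_sz+1$. The tridiagonal matrix with diagonal $\xi_1,\dots,\xi_N$ and off-diagonal entries $-1$ has determinant at most $4(N+1)^4\prod_s\zeta_s$ in absolute value.*

*Proof.* Let $Q_{i,j}$ be the determinant of the block with indices $i,\dots,j$, with $Q_{i,i-1}=1$ and $Q_{i,i-2}=0$. In this proof, $y_{s+1}=Q_{1,s}$. We first treat three special cases.

*All $\xi_s\ge2$.* Here $y_s\ge0$ and $\zeta_s$ is nonincreasing. The quantity $\psi_s=y_{s+1}-y_s/\zeta_s$, with $\psi_0=1$, satisfies
$$\psi_s=\zeta_s(y_s-y_{s-1}/\zeta_s)\le\zeta_s\psi_{s-1}.$$
Hence $y_{s+1}\le y_s+\prod_{j\le s}\zeta_j$, and $y_{N+1}\le(N+1)\prod_s\zeta_s$.

*All $\xi_s\le-2$.* Reversing the order of the diagonal and changing its sign reduces this to the first case.

*All $|\xi_s|<2$.* Let $s\ge1$ be the first index with $y_{s+1}\le y_s$. Up to $s$ the sequence is concave, so $0\le y_j\le j$. If there is no such $s\le N$, this already gives $0\le y_{N+1}\le N+1$. Otherwise consider
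$$E(\xi;u,v)=\frac{u^2+v^2-\xi uv}{2-\xi}=\frac{(u+v)^2}4+\frac{2+\xi}{2-\xi}\cdot\frac{(u-v)^2}4.$$
It is nondecreasing in $\xi$, and $E(\xi_j;y_{j+1},y_j)=E(\xi_j;y_j,y_{j-1})$. At $j=s$, this common value is
$$y_s^2-\frac{(y_s-y_{s-1})(y_s-y_{s+1})}{2-\xi_s}\le s^2.$$
Hence $|y_{j+1}+y_j|\le2s$ for $s\le j\le N$. This gives $|y_{N+1}|\le s+2s(N+1-s)\le(N+1)^2$.

In general, the diagonal consists of at most three consecutive blocks of these types. Apply the identity $Q_{i,j}=Q_{i,k}Q_{k+1,j}-Q_{i,k-1}Q_{k+2,j}$ at the two boundaries. This gives at most four products, each bounded by $(N+1)^4\prod_s\zeta_s$. ∎

From now on, $\zeta_s=\rho(\eta_s)/b$, which corresponds to $\xi_s=\chi(\eta_s)$.

**Lemma 3.** *Suppose that $k$ exceeds a constant depending on $\beta$, and that $\eta_{k+1}\le\dots\le\eta_t$. For arbitrary values of $y_k$ and $y_{k+1}$, the recurrence in (10) gives*
$$Y_t\le16(t-k+1)^4\,Y_k\prod_{s=k+1}^t\zeta_s.$$

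*Proof.* The bias correction contributes $e_s=\chi(\eta_s)-\chi_s$, and $0\le e_s\le C\beta^s\eta_s\le C\beta^s\zeta_s$. Form $Q_{i,j}$ from the monotone sequence $\chi(\eta_s)$. Variation of constants gives
$$y_{j+1}=Q_{k+1,j}y_{k+1}-Q_{k+2,j}y_k-\sum_{s=k+1}^jQ_{s+1,j}e_sy_s.$$
Let $M$ be the maximum of $|y_{j+1}|\big/\big((j-k+1)^4\prod_{k<s\le j}\zeta_s\big)$ over $k\le j\le t$. By Lemma 2,
$$M\le8Y_k+CM\sum_{s>k}(s-k)^4\beta^s\le8Y_k+M/2$$
when $k$ is large. ∎

### C. The Decay Law (Theorem III.2)

Throughout, $\kappa$ is small, so $\omega\le\kappa^{1/3}$. We write $n=t-t_0$. The idea is that $V_t$ stops changing long before the oscillation begins, which makes the recurrence essentially linear.

**Step 1: the initial phase.** Let $t_1$ be the first time with $\eta_t\ge h_-/4$, possibly infinite. By (6), $r_{t+1}\le2r_t$ and $\eta_{t+1}\le2\eta_t$. Thus $\eta_t\le h_-/2$ for $t\le t_1$, and $x_t>0$ there by Lemma 1. In particular, $t_0<t_1$ and $\omega\le r_{t_0+1}\le2\omega$.

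If $x_{s-1}\ge1/2$, then $r_s\le2a$ and $x_s\ge x_{s-1}-4a$. By induction, $r_t\le2a$ for $t\le1+1/(8a)$. Consequently, with $\hat t=\max\{t_0+1,\lceil1/(8\omega)\rceil\}$,
$$t_1>\frac1{8a},\qquad r_{\hat t}\le2\omega,\qquad\hat t<t_1.\tag{12}$$

We claim that $x_{t_0}\asymp a/\omega$. The upper bound was shown in Appendix A, and the case $t_0=0$ is trivial. For $t_0\ge1$, recall that $\ell(\eta_j)\le2r_j/b$. The indices $j\le t_0$ with $2r_j/b>\kappa/2$ lie in boundedly many of the classes in (8), and the sum of $r_j$ over each class is at most $20$. Lemma 1 therefore gives $x_{t_0-i}\le Cx_{t_0}e^{\kappa i/2}$. The claim follows from
$$\frac{a^2}{4\omega^2}\le\nu_{t_0+1}\le Cx_{t_0}^2\,\frac{\sum_{i=0}^{t_0}e^{-\kappa i}}{\sum_{i=0}^{t_0}e^{-2\kappa i}}\le2Cx_{t_0}^2.$$

**Step 2: the choice of $q$.** Let $S=V_{t_1}$, understood as a limit if $t_1=\infty$. Define
$$q^2=\frac{a^2}{S(e^{2\kappa}-1)},\qquad\text{so that}\qquad\bar r_t=a\sqrt{Z_t/S}.$$
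The last $\lceil1/(8\omega)\rceil$ terms of $Z_{\hat t}$ are each at least $e^{2\kappa t_0-1/16}$, so $Z_{\hat t}\ge e^{2\kappa t_0}/(9\omega)$. By (12) and Appendix A,
$$S_0/36\le V_{\hat t}\le S\le5S_0.$$
This proves (3). Using (12) for $t\le\hat t$ and the bound on $V_{\hat t}$ for $t\ge\hat t$, we also obtain
$$r_t\le C\omega\sqrt{1+\omega Z_n}\le C\omega\sqrt{1+\omega n}\,e^{\kappa n}\qquad(n\ge1).$$

For $t_0<t\le t_1$, (9) gives $S-V_t\le3S_0e^{-\omega n/2}$. Hence
$$0\le\eta_t-\bar\eta_t\le r_t(1-V_t/S)\le C\omega\sqrt{1+\omega n}\,e^{-\omega n/4}.$$
The sum of the right side over $n$ is bounded, and $\ell$ is Lipschitz on $[0,h_-/2]$. Moreover, $\Phi_{t_0}=O(1)$: if $t_0\ge1$, then $\bar r_s\le4\kappa e^{-\kappa(t_0-s)}$ for $s\le t_0$ by (6). Therefore
$$\Phi_t=\sum_{t_0<s\le t}\ell(\eta_s)+O(1)\qquad(t_0\le t\le t_1).\tag{13}$$

**Step 3: the law up to $t_1$.** Put $d_t=U(\eta_t)-u_t\ge0$. For $t<t_1$ and $1\le u\le U(\eta_t)$, the derivative of $\beta u/(1-\eta_tu)$ is at most $\theta=\beta/\rho(h_-/2)^2<1$. By (7),
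$$d_{t+1}\le\theta d_t+U(\eta_{t+1})-U(\eta_t)+C\beta^t.$$
Since $U$ is bounded, summation gives $\sum_{t\le t_1}d_t\le C$. Also,
$$0\le\log(x_t/x_{t-1})+\ell(\eta_t)\le d_t/b.$$
Together with (13) and Step 1, this proves
$$X_t\asymp x_t\asymp(a/\omega)e^{-\Phi_t}\qquad(t_0<t\le t_1).\tag{14}$$
If $t_1=\infty$, the theorem follows. Assume from now on that $t_1<\infty$.

**Step 4: the upper bound after $t_1$.** By (6), $\eta_{t+1}\le e^{5\omega}\eta_t$ for $t\ge\hat t$. So at least $c/\omega$ indices in $(t_0,t_1]$ have $\eta_s\ge h_-/8$. Every index in that interval has $\ell(\eta_s)\ge2\kappa$. Thus (13) gives
$$\Phi_t\ge2\kappa n+c\kappa^{-1/3}\tag{15}$$
at $t=t_1$. This inequality persists as long as $\ell(\bar\eta_t)\ge2\kappa$, and in particular as long as $\bar\eta_t\le h_+$. The last assertion of the theorem follows. With the definition of $T_{\rm end}$, we also obtain
$$\Phi_t\ge2\kappa n+20\log(1/\kappa)\qquad(t_1\le t<T_{\rm end}).\tag{16}$$

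We prove by induction that
$$S\le V_t\le(1+\kappa^{30})S\qquad(t_1\le t\le T_{\rm end}).\tag{17}$$
Suppose that this holds at some $t<T_{\rm end}$. Whenever $S\le V_s<e^{2\kappa}S$, (6) gives the interlacing
$$\bar r_{s-1}<r_s\le\bar r_s.\tag{18}$$
Therefore $\eta_s$ is strictly increasing on $[1,t]$. Moreover, the intervals $[\eta_s,\bar\eta_s]$ for $t_1<s\le t$ are disjoint. The total increase of $\ell$ is $\log(1/b)$, so
$$\sum_{t_1<j\le s}\big(\ell(\bar\eta_j)-\ell(\eta_j)\big)\le\log(1/b)\qquad(s\le t).$$

Apply Lemma 3 with $k=t_1$, which is large by (12). Using (11) and (14), we get
$$|x_s|\le C(s-t_0)^4(a/\omega)e^{-\Phi_s}\qquad(t_1\le s\le t).\tag{19}$$
By (16) and $S\ge S_0/36$,
$$V_{t+1}-S=\sum_{s=t_1}^te^{2\kappa s}x_s^2\le CS\kappa^{40}\sum_{j\ge1}j^8e^{-2\kappa j}\le CS\kappa^{31}.$$
This closes the induction. Since $\Phi_t\le\Phi_{t-1}+\log(1/b)$, (19) implies (4).

**Step 5: the lower bound after $t_1$.** Let $t_1\le t<T_{\rm end}$ and $\eta_t\le h_+$. Let $k\ge t_1$ be the last index up to $t$ with $\eta_k\le h_-$. By Lemma 1 and (11),
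$$b^kY_k\ge\tfrac12x_{t_1}\prod_{t_1<s\le k}\rho(\eta_s).$$
On $(k,t]$ we have $\zeta_s=1$. The linear map $(y_{k+1},y_k)\mapsto(y_{t+1},y_t)$ has determinant one, and its entries are at most $16n^4$ in absolute value by Lemma 3. The same bound holds for the entries of its inverse. Hence $Y_k\le32n^4Y_t$, and
$$b^tY_t\ge cn^{-4}x_{t_1}\prod_{t_1<s\le t}\rho(\eta_s).\tag{20}$$
If $\bar\eta_t\le h_+$, then $\rho(\eta_s)\ge\rho(\bar\eta_s)$ by (18). Now (11), (14), and (20) give (5). ∎

### D. Pruning Time and Depth (Theorem III.3)

**The limiting profile.** Let $r_e$ be the positive zero of $F$. While $R_t\le2r_e$, the summand of $\Phi_t$ has bounded variation. Comparing the sum with an integral and substituting $u=q\sqrt{e^{2\kappa s}-1}$ gives
$$\kappa\Phi_t=\int_0^{\bar r_t}\ell(\Gamma(u))\frac{u\,du}{u^2+q^2}+O(\kappa)=F(R_t)+O(q+\kappa).$$
The second equality uses $|\ell(\Gamma(u))|\le Cu$ and $0\le R_t-\bar r_t\le q$. By (3), $q=O(\Delta)$ and
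$$R_t\asymp\omega^{3/2}\kappa^{-1/2}e^{\kappa n}\ge\kappa e^{\kappa n}.\tag{21}$$

Thus $\kappa n\le\log(1/\kappa)+C$ in this range, and the threshold in the definition of $T_{\rm end}$ is $O(\log(1/\kappa))$. Since $F>0$ on $(0,r_e)$ and $F'(r_e)<0$, we obtain
$$R_{T_{\rm end}}=r_e+O(\Delta),\qquad T_{\rm end}\le21\kappa^{-2}.$$
The second bound uses $t_0\le20/a\le20\kappa^{-2}$.

Both $\log n$ and $\log(\omega/a)$ are $O(\log(1/\kappa))$. Hence (4) gives the inequality in (a), and (5) gives
$$G_t=F(R_t)+O(\Delta)\qquad\text{whenever }\bar\eta_t\le h_+.\tag{22}$$
For $t\le t_0$, these statements hold because $G_t$ and $F(R_t)$ are both $O(\Delta)$, by Step 1 and (21).

**The first sign change.** Let $t_2$ be the last index before $T_{\rm end}$ with $\eta_{t_2}\le h_-$. Lemma 1 gives $T_{\rm osc}>t_2$, and (18) gives $R_{t_2}=r_-+O(\Delta)$.

Put $N=\lfloor\kappa^{-3/4}\rfloor$ and suppose that $T_{\rm osc}>t_2+N$. Then $y_1,\dots,y_{t_2+N+1}$ are positive, so $J_{t_2+N}$ is positive definite by Sylvester's criterion. Testing it on the indicator vector of its last $N$ indices gives
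$$\sum_{j=1}^N(2-\chi_{t_2+j})<2.$$
However, (18) gives $2-\chi_{t_2+j}\ge c\kappa\max\{j-2,0\}$. The sum is then at least $c\kappa N^2$, a contradiction. So $R_{T_{\rm osc}}=r_-+O(\kappa^{1/4})$, and (22) completes (a).

**The pruning time.** Put $L=\log(|w_0|/\delta)$. Let $C'\Delta$ bound the errors in (a) and (22), and take the constant in (b) much larger than $C'$.

Consider the first $t$ with $F(R_t)\ge\kappa L+C'\Delta$. It satisfies $R_t\le r_*$, and hence $R_t\le C\kappa L$. By (a), $T_\delta\le t$.

Conversely, if $\bar\eta_{T_\delta}\le h_+$, then (22) gives $F(R_{T_\delta})\ge\kappa L/2$. Otherwise $R_{T_\delta}>h_+\ge c\kappa L$. In both cases $R_{T_\delta}\asymp\kappa L$, and taking logarithms in (21) proves (b).

**The exceptional set.** We vary $a$ with $H$ and $\kappa$ fixed. Let $a'>a$, and mark the quantities belonging to $a'$ with primes.

We first show that $0<x'_s\le x_s$ for $s<T'_{\rm osc}$. Suppose that this holds before time $s$ and that $u'_s\ge u_s$. Then $V'_s\le V_s$, so $\eta'_s\ge\eta_s$. By (7), $x'_s\le x_s$ and $u'_{s+1}\ge u_{s+1}$, which continues the induction.

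In particular, $V'_s\le V_s$ for $s\le t'_1$. Since $V_s$ is nondecreasing, (17) gives $V'_s\le(1+\kappa^{30})V_s$ for all $s<T'_{\rm end}$.

Suppose that $\log(a'/a)\ge\kappa^6$ and $t<\min\{T_{\rm end},T'_{\rm end}\}$. For $s\le t$, we then have $r'_s\ge(1+\kappa^6/2)r_s$. Both numbers lie in $[\kappa^2,2r_e]$, where the derivative of $\Gamma$ is at least $c$. It follows that
$$J'_t\preceq J_t-c\kappa^8I.$$

Fix $j\le t\le21\kappa^{-2}$. Consider the values of $a$ for which $t<T_{\rm end}$ and the $j$th eigenvalue of $J_t$ lies in $[-\kappa^9,\kappa^9]$. By Weyl's inequality, they lie in an interval of logarithmic length $\kappa^6$. The union of these intervals over $(j,t)$ has measure at most $441\kappa^2\le\kappa$. Outside this union,
$$\|J_t^{-1}\|\le\kappa^{-9}\qquad(t<T_{\rm end}).$$

Fix such an $a$. Let $t_3$ be the last index before $T_{\rm end}$ with $\eta_{t_3}\le h_+$, and let $t_3<t<T_{\rm end}$. For $j\in\{t_3,t_3+1\}$, let $K$ be the block of $J_t$ with indices $j+1,\dots,t$. Cramer's rule gives
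$$\frac{|y_j|\,|\det K|}{|y_{t+1}|}=|(J_t^{-1})_{jj}|\le\kappa^{-9}.$$

On this block, $-\chi_s\ge\zeta_s+1/\zeta_s$ and $\zeta_s$ is increasing. We have $|\det K|=\prod_sg_s$, where $g_t=|\chi_t|$ and $g_s=|\chi_s|-1/g_{s+1}$. Backward induction gives $g_s\ge\zeta_s$. Choosing the $j$ with larger $|y_j|$ and using $\zeta_{t_3+1}\le C$, we obtain
$$Y_t\ge c\kappa^9Y_{t_3}\prod_{t_3<s\le t}\zeta_s.$$
Thus (20) holds for all $t_1\le t<T_{\rm end}$, with an additional factor $c\kappa^9$.

Finally, (18) bounds $\sum_{t_1<s\le t}|\ell(\eta_s)-\ell(\bar\eta_s)|$ by the variation of $\ell$ on $[0,2r_e]$, which is $O(1)$. By (11) and (14), $G_t\le F(R_t)+O(\Delta)$. This proves (c).

**The value of $D$.** For $\epsilon=0$, we have $D=\int_0^{h_*}\ell(h)\,dh/h$. A root $z$ of (2) satisfies
$$h=h(z)=\frac{(1-z)(1-\beta/z)}{1-\beta}.$$
As $h$ runs from $0$ to $h_*$, a root of largest modulus moves from $1$ to $b$, along the upper semicircle to $-b$, and then to $-1$. Along this path,
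$$D=-\operatorname{Re}\int\log z\,\Big(\frac1{z-1}+\frac1{z-\beta}-\frac1z\Big)dz.$$
The integrand is holomorphic near the closed upper half of the annulus $b\le|z|\le1$, since its singularity at $1$ is removable. We may therefore integrate over $z=e^{i\varphi}$, $0\le\varphi\le\pi$, where
$$\arg h=\frac{\varphi-\pi}2+\sum_{k\ge1}\frac{\beta^k\sin k\varphi}k.$$
Integration by parts gives
$$D=\int_0^\pi\varphi\,d\arg h=-\int_0^\pi\arg h\,d\varphi=\frac{\pi^2}4-2\sum_{k\ \mathrm{odd}}\frac{\beta^k}{k^2}.$$
Since $\sum_{k\ \mathrm{odd}}k^{-2}=\pi^2/8$, this is (d). ∎

### E. Fastest Convergence (Theorem III.4)

**Lower bound.** If $w_t\to0$, then $\nu_t$ is bounded and $h_t$ is bounded away from zero. By (11), $X_t$ is at least a constant multiple of $b^tY_t$. From (10),
$$Y_t\ge\frac{Y_{t-1}}{1+|\chi_t|},\qquad Y_0=1.$$
If $\epsilon>0$, then $\chi_t$ is bounded. If $\epsilon=0$, then $V_t\ge1$ gives $|\chi_t|=O(e^{\kappa t})$. Multiplying these inequalities proves (a), because $e^{-\kappa t^2/2}=\beta_2^{t^2/4}$.

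**A criterion for convergence.** Let $a\le\kappa/\log(1/\kappa)$, so that Appendix C applies. Let $t_4$ and $\bar t$ be the first indices with $\eta_t>h_+$ and $\bar\eta_t>h_+$, respectively.

We have $\bar\eta_{\bar t+1}\le4h_+$, so (15) at $\bar t-1$ implies $\bar t+1<T_{\rm end}$. By (18), $t_4\in\{\bar t,\bar t+1\}$. Hence (17) gives
$$e^{2\kappa t_4}X_{t_4}^2\le C\kappa^{30}S.$$

Let $\tau$ be the first $t\ge t_4$ with $y_t(y_{t+1}+y_t)<0$. If $t_4\le t<\tau$ and $\chi_t<-2$, then
$$Y_t\le|y_{t-1}|,\qquad(|\chi_t|-1)|y_t|\le|y_{t-1}|.\tag{23}$$
This is clear if $y_t=0$. Otherwise we may assume $y_t>0$. Then $y_{t+1}\ge-y_t$, and (23) follows from $-y_{t-1}=|\chi_t|y_t+y_{t+1}$.

We claim that $V_t\le(1+\kappa^{29})S$ for $t_4\le t\le\tau$. Suppose that this holds at some $t<\tau$. By (18), $\chi_s<-2$ on $[t_4,t]$. Then (23) and (11) give $|x_s|\le Cb^{s-t_4}X_{t_4}$ on that interval. Since $\beta e^{2\kappa}$ is bounded away from one from below, summing a geometric series gives
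$$V_{t+1}\le V_{t_4}+C\kappa^{30}S\le(1+\kappa^{29})S.$$
This proves the claim. In particular, $\eta_t$ is strictly increasing on $[1,\tau]$.

If $\tau=\infty$, we conclude that $x_t\to0$. If also $\epsilon=0$, then (18) shows that $|\chi_t|-1$ grows at least like a constant multiple of $e^{\kappa t}$. By (23), $X_t\le\exp(-\kappa t^2/2+O(t))$, which matches (a).

**Existence.** Put $a_2=\alpha/B$ and $a_1=a_2/200$. Suppose that $\tau(a)<\infty$ for every $a\in[a_1,a_2]$. Let $P(a)$ be the number of positive eigenvalues of $J_{\tau(a)}$. This matrix is nonsingular, since $y_{\tau+1}/y_\tau<-1$.

We show that $P$ is locally constant. Any finite part of the trajectory depends continuously on $a$. So for $a'$ close to $a$:

- the sequence $\eta'_s$ is strictly increasing on $[1,\tau(a)]$;
- $\tau(a')\le\tau(a)$;
- the matrix $J'_{\tau(a)}$ has $P(a)$ positive eigenvalues.

For $\tau(a')<s\le\tau(a)$, we have $\chi'_s<-2$, and induction in (10) gives $y'_{s+1}/y'_s<-1$. This ratio is the Schur complement of $J'_{s-1}$ in $J'_s$. Each of these steps therefore adds only a negative eigenvalue, and $P(a')=P(a)$. Hence $P$ is constant on $[a_1,a_2]$.

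On the other hand, $J_{t_1}$ is positive definite, while the block of $J_\tau$ with indices $t_4,\dots,\tau$ is negative definite. Thus $t_1\le P<t_4$. By (12), $P(a_1)>25/a_2$. The estimate (21) follows from (3) alone, and together with Proposition III.1 it gives
$$P(a_2)<t_4\le\frac{20}{a_2}+\frac{\log(1/\kappa)+C}\kappa\le\frac{22}{a_2}.$$
This contradiction shows that $\tau(a)=\infty$ for some $a\in[a_1,a_2]$, which proves (b). ∎
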